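# Accumulation of Sub-Sampling Matrices for Higher-Order Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulative sub-sampling adds up $m$ randomly signed importance-sampling matrices. For matrix products, Chen and Yang showed that this makes the projection dimension independent of the quality $\beta$ of the sampling probabilities. We determine how much of the gain survives for moment tensors of order $q\ge3$. For stable rank $s$ and spectral error $\varepsilon$, the optimal dimension of a linear sketch is $s\beta^{2/q-1}\varepsilon^{-2}$, up to logarithmic factors. Plain sub-sampling needs $s\beta^{-1}\varepsilon^{-2}$ rows, and the error diverges in the Gaussian limit $m\to\infty$. When $\beta\ge1/s$, accumulating about $\beta^{-2/q}$ samples with random roots of unity attains the optimum. On a wide range of parameters it does so within a constant factor. When $\beta<1/s$, every multilinear estimator loses a further explicit power of $1/(s\beta)$. Accumulation remains optimal among these estimators, and a nonlinear decoder removes the loss.

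## 1 Introduction

Many statistical procedures use the data only through a sum over observations. For least squares and principal components, that sum is a Gram matrix. For independent component analysis, projection pursuit and the method of moments, it is a tensor
$$T=\sum_{j=1}^n a_j^{\otimes q},\qquad q\ge3,$$
where $a_j$ is the $j$-th row of a design matrix $A\in\mathbb R^{n\times p_A}$.

Importance sampling approximates $T$ by drawing rows with probabilities $p_j^*\propto\|a_j\|^q$. Often one has only rough probabilities with $p_j\ge\beta p_j^*$, and the sample must then grow by the factor $1/\beta$. For $q=2$, Chen and Yang (2021) showed that this factor need not enter the size of the sketch. They let each of the $d$ rows of $\Pi A$ be a signed sum of $m$ samples. Up to logarithms, it then suffices that $d\gtrsim s/\varepsilon^2$ and $md\gtrsim s/(\beta\varepsilon^2)$.

We ask whether accumulation can also compensate for poor probabilities when $q\ge3$, and what the best possible compensation is. The answer involves two quantities:
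$$D=\frac{s}{\beta^{1-2/q}\,\varepsilon^2},\qquad \kappa=\max\Big\{1,\ (s\beta)^{-\frac{q-2}{q(q-1)}}\Big\}.\tag{1}$$
The following dimensions are necessary and sufficient in the worst case, up to logarithmic factors.

| Class of methods | Dimension | Attained by |
|---|---|---|
| Sub-sampling | $s/(\beta\varepsilon^2)$ | $m=1$ |
| Linear sketch, multilinear estimator | $\kappa D$ | accumulation with $m\approx\beta^{-2/q}/\kappa$ |
| Linear sketch, any estimator | $D$ | accumulation if $\beta\ge1/s$; a multilevel decoder in general |

**Contribution 1: Spectral guarantees for accumulation at every order.** We replace the random signs by $q$-th roots of unity and compute the moment tensor of the sketch. Theorem 4.1 gives thresholds for $d$ and $md$, and a new condition that bounds $m$ from above. Theorem 4.2 removes all logarithms from the dimension when $1/\varepsilon$, $1/\beta$ and $s\beta$ are at least polylogarithmic.

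**Contribution 2: Matching lower bounds and a transition at $\beta=1/s$.** Theorem 4.3 shows that every linear sketch needs order $D$ rows, and that multilinear estimators need order $\kappa D$. Independence from $\beta$ therefore fails at every order above two. Theorem 4.4 attains $D$, up to logarithms, for every $\beta$. Hence $\kappa$ is the price of multilinearity.

### 1.1 Related work

For $q=2$, stable-rank guarantees are due to Cohen, Nelson and Woodruff (2016). The LESS embeddings of Dereziński et al. (2021) are close relatives of accumulative sub-sampling, and Heidary (2026) proves the Nelson–Nguyen conjecture for sparse embeddings. These results all concern quadratic forms.

At higher order, the sampling rate $\widetilde O(s/(\beta\varepsilon^2))$ goes back to the moment inequalities of Guédon and Rudelson (2007). Our concentration lemmas are weighted versions of theirs, proved by the simpler entropy argument of Rudelson and Vershynin (2008). Al-Ghattas, Chen and Sanz-Alonso (2025) give sharp tensor bounds for sub-Gaussian vectors, but accumulated rows need not be uniformly sub-Gaussian.

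When $A$ has one column, the problem is essentially frequency moment estimation. Roots of unity were introduced there by Ganguly (2004), who obtained $\widetilde O(n^{1-1/(q-1)})$ measurements. Indyk and Woodruff (2005) reached $\widetilde O(n^{1-2/q})$ with a nonlinear decoder; see Andoni et al. (2013) and Li and Woodruff (2013) for lower bounds. These two rates are the case $s=1$, $\beta=1/n$ of our table. Our decoder adapts the layering method of Indyk and Woodruff, in the recursive form of Braverman and Ostrovsky (2013).

Cohen, Geri and Pagh (2020) study sampling from inexact advice for scalar statistics. Heddes et al. (2026) sketch tensor contractions, with errors measured against Euclidean norms of the factors. We know of no earlier work that determines the dependence of a higher-order sketch on stable rank or on sampling quality.

### 1.2 Paper outline

Section 2 sets up the model and Section 3 describes the method. Section 4 states the theorems, and Section 5 gives two applications. The theorems are proved in the appendices.

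## 2 Background and Notations

The order $q$ is fixed, and the positive constants $C,c$ depend only on $q$. Throughout, $s\ge1$, $\beta,\varepsilon\in(0,1]$ and $\rho\in(0,1/2)$. The notation $\widetilde O$ hides powers of $\log(es/(\beta\varepsilon\rho))$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the real unit ball. A tensor is viewed as a $q$-linear form, with spectral norm
$$\|T\|=\sup_{u_1,\dots,u_q\in\mathbb B}|T(u_1,\dots,u_q)|.$$

**Stable rank and sampling quality.** Let $\|A\|_{2\to q}=\sup_{u\in\mathbb B}\|Au\|_q$. For even $q$ we have $\|T\|=\|A\|_{2\to q}^q$. The stable rank of order $q$ is $\sum_j\|a_j\|^q/\|A\|_{2\to q}^q$, which is the usual stable rank when $q=2$.

**Definition 2.1 (Admissible matrix).** Given probabilities $\{p_j\}_{j=1}^n$, a matrix $A$ is $(s,\beta)$-admissible if
$$\|A\|_{2\to q}\le1,\qquad \sum_j\|a_j\|^q\le s,\qquad \|a_j\|^q\le sp_j/\beta\quad\text{for all }j.\tag{2}$$

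A matrix with stable rank at most $s$ and $p_j\ge\beta p_j^*$ is admissible after rescaling. Our estimators commute with rescaling, so they need not know $\|A\|_{2\to q}$.

Conversely, append a diagonal block $I_{\lceil s\rceil}$ to an admissible matrix, and spread half of the probability evenly over the new rows. The result has norm $1$, stable rank in $[s,3s]$ and quality at least $\beta/2$. So the two formulations agree up to constants.

**Sketching schemes.** A scheme consists of a random matrix $\Pi\in\mathbb R^{d\times n}$ and a decoder. The law of $\Pi$ may depend on $\{p_j\}$ and the parameters, but not on $A$. The decoder computes $\widehat T$ from $\Pi A$ and the randomness of the scheme. We call the scheme *multilinear* if
$$\widehat T(u_1,\dots,u_q)=\mathcal C(\Pi Au_1,\dots,\Pi Au_q)$$
for a random $q$-linear form $\mathcal C$ that does not depend on $A$. Unbiasedness is not required.

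**Definition 2.2 (Approximate moment tensor property).** A scheme has the $(\varepsilon,\rho)$-AMT property if $\mathbb P(\|\widehat T-T\|>\varepsilon)\le\rho$ for every admissible $A$, with any number of columns.

This model covers pooled measurements, additive updates to $A$, and data split additively across machines. Linearity is a real restriction: an algorithm that inspects each sampled row can resample by norm and keep only $\widetilde O(s/\varepsilon^2)$ rows.

## 3 Accumulative Sub-Sampling of Higher Order

### 3.1 From signs to roots of unity

**Definition 3.1.** For $i\in[d]$ and $k\in[m]$, independently draw indices $J_{ik}$ from $\{p_j\}$ and uniform $q$-th roots of unity $\omega_{ik}$. The $(m,d)$-accumulative sub-sampling matrix of order $q$ and its estimator are
$$\Pi_{(i)}=\sum_{k=1}^m\frac{\omega_{ik}\,e_{J_{ik}}}{(md\,p_{J_{ik}})^{1/q}},\qquad \widehat T=\operatorname{Re}\sum_{i=1}^d\big(A^{\mathsf T}\Pi_{(i)}\big)^{\otimes q},$$
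where $\Pi_{(i)}$ is the $i$-th row of $\Pi$.

For $q=2$ this is the matrix of Chen and Yang. In general it is a multilinear scheme with $2d$ real rows. It is unbiased, because $\mathbb E\,\omega_{ik_1}\cdots\omega_{ik_q}$ equals $1$ when all the $k_t$ coincide and $0$ otherwise.

For $q\ge3$, too much accumulation is harmful. Take the $1\times1$ matrix $A=(1)$ and fix $d$. As $m\to\infty$, the variable $m^{1-q/2}\widehat T$ converges in law to $d^{-1}\operatorname{Re}\sum_i g_i^q$, where the $g_i$ are independent complex Gaussians. The error therefore diverges.

### 3.2 Overview of proof techniques

An accumulated row typically contains a few large samples and a diffuse sum of small ones. Increasing $m$ shrinks the large samples and enlarges the diffuse sum. The critical error term pairs $q-1$ copies of a large sample with one diffuse factor. In this term the two effects of $m$ cancel, which produces the threshold $D$. To remove logarithms, we isolate this term and treat it as a vector-valued process.

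The same term gives the general lower bound. A sparse column of $A$ marks some rows, and a slice of $T$ reveals their sum. The sketch must estimate that sum without knowing the marks in advance.

A multilinear scheme replaces the diagonal tensor on $\mathbb R^n$ by one that factors through $d$ dimensions. Sparse inputs force the replacement to have many large diagonal entries, while diffuse inputs force it to have small Frobenius norm. These requirements conflict when $d$ is small.

## 4 Theoretical Results for Higher-Order Accumulation

In the first two theorems, $\lambda=\log(e^2d/\rho)$.

**Theorem 4.1.** Let $q\ge2$ and $\Lambda=C\lambda^{q+3}$. Accumulative sub-sampling has the $(\varepsilon,\rho)$-AMT property if
$$d\ge\Lambda D,\qquad md\ge\frac{\Lambda s}{\beta\varepsilon^2},\qquad d\ge\Lambda\Big(\frac{s^{2/q}m^{q-2}}{\varepsilon^2}+\frac{s\,m^{q/2-1}}{\varepsilon}\Big).\tag{3}$$
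In particular, $m=\lfloor\beta^{-2/q}/\kappa\rfloor$ works with $d=\widetilde O(\kappa D)$ and $md=\widetilde O(s/(\beta\varepsilon^2))$.

For $q=2$, the last condition in (3) does not involve $m$. We then recover the thresholds of Chen and Yang, up to logarithms. For $q\ge3$, slightly more accumulation removes the logarithms from $d$.

**Theorem 4.2.** Let $q\ge3$. Suppose that $d\ge CD$ and $\min\{1/\varepsilon,1/\beta,s\beta\}\ge\lambda^C$. Then accumulative sub-sampling with $m=\lceil\lambda^{8q+4}\beta^{-2/q}\rceil$ has the $(\varepsilon,\rho)$-AMT property.

**Theorem 4.3.** Let $q\ge3$ and $\varepsilon\le c$. For all $s$ and $\beta$, each of the following statements holds for uniform probabilities on a suitable number $n$ of rows.

(a) Every scheme with the $(\varepsilon,1/3)$-AMT property has $d\ge cD$.

(b) Every multilinear scheme with this property has $d\ge c\,(s\beta)^{-\frac{q-2}{q(q-1)}}D$. Moreover, with probability at least $1/2$, its matrix $\Pi$ has at least $cs/(\beta\varepsilon^2)$ nonzero columns.

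Among multilinear schemes, accumulation is thus optimal up to logarithms in both its dimension and the number of rows it reads. In the range of Theorem 4.2, its dimension is optimal among all schemes up to a constant.

**Theorem 4.4.** Let $q\ge3$. For all parameters and all $\{p_j\}$, some scheme has the $(\varepsilon,\rho)$-AMT property with
$$d\le CD\log^7\!\big(es/(\beta\varepsilon\rho)\big).$$
Its decoder uses polynomially many arithmetic operations and returns a sum of $\widetilde O(s/\varepsilon^2)$ rank-one tensors.

## 5 Applications to Statistical Computation

### 5.1 Moment tensors without sampling information

Every row satisfies $\|a_j\|\le\|A\|_{2\to q}$. Hence the first two conditions in (2) imply the third for uniform probabilities and $\beta=s/n$.

**Corollary 5.1.** Let $q\ge3$, $s\le n$ and $\varepsilon\le c$. Consider all matrices with $n$ rows that satisfy the first two conditions in (2). The optimal dimension of a data-oblivious sketch with error $\varepsilon$ and failure probability $1/3$ is
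$$\widetilde\Theta\big(\min\{n,\ s^{2/q}n^{1-2/q}\varepsilon^{-2}\}\big).$$
Accumulation of uniform samples attains the second term when $n\le s^2$.

The upper bounds follow from Theorems 4.1 and 4.4, or from $\Pi=I_n$. The lower bound is proved in Appendix D.1. For comparison, a scalar moment sketch combined with a net over $\mathbb B$ pays the factor $p_A$ in place of $s^{2/q}$. The stable rank always satisfies $s^{2/q}\le p_A$, and it can be far smaller.

### 5.2 Relative error from approximate Lewis weights

Let $A$ have full column rank $r$. Its $\ell_q$ Lewis weights satisfy $w_j^{2/q}=a_j^{\mathsf T}M^{-1}a_j$, where $M=\sum_jw_j^{1-2/q}a_ja_j^{\mathsf T}$. They exist and sum to $r$ (Lewis, 1978; Cohen and Peng, 2015).

**Corollary 5.2.** Suppose that $p_j\ge\beta w_j/r$ and that (3) holds with $s=r^{q/2}$. With probability at least $1-\rho$, for all $u_1,\dots,u_q$,
$$|(\widehat T-T)(u_1,\dots,u_q)|\le\varepsilon\prod_t\|Au_t\|_q.$$

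*Proof.* The claim is invariant under changes of basis, so assume $M=r^{1-2/q}I$. Then $\|a_j\|^q=r^{q/2-1}w_j$, which gives the last two conditions in (2). Hölder's inequality gives $u^{\mathsf T}Mu\le r^{1-2/q}\|Au\|_q^2$, so $\|u\|\le\|Au\|_q$. Appendix B bounds the error on $\{u\in\mathbb B:\|Au\|_q\le1\}$ under those two conditions alone. ∎

For even $q$, this says that $\operatorname{Re}\sum_i(\Pi Au)_i^q=(1\pm\varepsilon)\|Au\|_q^q$ for every $u$. If $\beta\ge r^{-q/2}$, the dimension is $\widetilde O(r^{q/2}\beta^{2/q-1}\varepsilon^{-2})$. The known bound for sampling from the same probabilities is $\widetilde O(r^{q/2}\beta^{-1}\varepsilon^{-2})$ (Woodruff and Yasuda, 2023).

## 6 Conclusion

At order $q$, a linear sketch can reduce the cost of poor probabilities from $1/\beta$ to $1/\beta^{1-2/q}$, and no further. Accumulation with an intermediate $m$ achieves this for $\beta\ge1/s$. Below that point it remains the best multilinear method, and nonlinear decoding does better. We have not determined the exact logarithmic factors outside the range of Theorem 4.2, or the dependence of the constants on $q$.

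## Appendix A. Useful facts: concentration inequalities

The variables $\zeta_i$ are independent Rademacher signs. We write "whp" for "with probability at least $1-e^{-c_0\lambda}$", where $c_0$ is a sufficiently large constant depending on $q$. By Markov's inequality, an $L^\lambda$ bound holds whp after multiplication by a constant.

We use Dudley's bound, the dual Sudakov inequality, Bernstein's inequality and the facts below. For F1–F4, see Ledoux and Talagrand (1991), van der Vaart and Wellner (1996), Boucheron et al. (2013) and Vershynin (2018).

**F1 (Symmetrization).** For independent $Z_i$, let $X=\sup_f|\sum_i(f(Z_i)-\mathbb Ef(Z_i))|$ and $X'=\sup_f|\sum_i\zeta_if(Z_i)|$. Then $\|X\|_{L^\lambda}\le2\|X'\|_{L^\lambda}$. If $x^2\ge8\sup_f\sum_i\operatorname{Var}f(Z_i)$, then $\mathbb P(X>x)\le4\mathbb P(X'>x/4)$.

**F2 (Khintchine–Kahane and Rosenthal).** Let $\nu\ge1$. For fixed vectors $x_k$ and independent centered scalars $|\omega_k|\le1$, the $L^\nu$ norm of $\|\sum\omega_kx_k\|$ is at most $C(\nu\sum\|x_k\|^2)^{1/2}$. For independent $\gamma_k\ge0$,
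$$\mathbb E\Big(\sum\gamma_k\Big)^\nu\le C_\nu\Big[\Big(\sum\mathbb E\gamma_k\Big)^\nu+\sum\mathbb E\gamma_k^\nu\Big].$$
If also $\gamma_k\le b$, then $\|\sum\gamma_k\|_{L^\nu}\le C(\sum\mathbb E\gamma_k+\nu b)$.

**F3 (Talagrand).** Let $Y$ be a sum of independent centered vectors of norm at most $R$, with variance at most $\sigma^2$ in every unit direction. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|Y\|\le2\mathbb E\|Y\|+C(\sigma\sqrt x+Rx).$$
For a Rademacher sum of fixed vectors, the term $Rx$ can be dropped.

**F4 (Gaussian matrices).** Any norm of a centered Gaussian vector is whp at most $C\sqrt\lambda$ times its mean. If $w\ge16K$, a standard Gaussian $w\times K$ matrix has least singular value at least $\sqrt w/2$ with probability at least $1-e^{-w/32}$. If $\Gamma$ is standard Gaussian and $M$ has at most $K$ rows, Chevet's inequality gives
$$\mathbb E\|M\Gamma V\|_{2\to q}\le C\|M\|_{2\to2}\big(\|V\|_F+K^{1/q}\|V\|_{2\to2}\big).$$

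**F5 (Carbery and Wright, 2001).** Let $f$ be a nonzero polynomial of degree at most $\nu$, evaluated at a uniform point of a convex body. Then $\mathbb P(|f|\le\alpha\mathbb E|f|)\le C\nu\alpha^{1/\nu}$.

In the next two lemmas, $0\in\mathcal K\subseteq\mathbb B$, all suprema range over vectors in $\mathcal K$, and $\lambda\ge\log(eN)$. The map $\phi$ is either the real part or the modulus.

**Lemma A.1.** Fix complex vectors $z_{it}$ for $i\in[N]$ and $t\in[\nu]$, and put
$$Q=\max_t\sup\sum_i\|z_{it}\|^2\prod_{t'\ne t}|z_{it'}^{\mathsf T}u_{t'}|^2.$$
Then $\sup|\sum_i\zeta_i\phi(\prod_tz_{it}^{\mathsf T}u_t)|$ has $L^\lambda$ norm at most $C_\nu\lambda^{3/2}\sqrt Q$.

*Proof.* Let $|u|_*=\max_{i,t}|z_{it}^{\mathsf T}u|/\|z_{it}\|$, omitting zero vectors. Replacing one $u_t$ by $u_t'$ moves the vector of coefficients by at most $\sqrt Q\,|u_t-u_t'|_*$ in Euclidean norm. So the process is sub-Gaussian for the metric $\nu\sqrt Q\max_t|u_t-u_t'|_*$.

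Let $\mathcal N(\eta)$ be the covering number of $\mathcal K$ in $|\cdot|_*$ at radius $\eta\le1$. The dual Sudakov inequality and a volume bound in dimension $2\nu N$ give
$$\log\mathcal N(\eta)\le C_\nu\min\{\lambda\eta^{-2},\,N\log(3/\eta)\},\qquad \int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta\le C_\nu\lambda^{3/2}.\tag{4}$$
For the second estimate, split the integral at $N^{-1/2}$. The moment form of Dudley's bound completes the proof. ∎

**Lemma A.2.** Let $z_1,\dots,z_N$ be independent bounded complex vectors, and let $M_k$ be the $L^k$ norm of $\max_i\|z_i\|$.

(a) For an integer $\nu\ge2$, the variable $X=\sup\sum_i|z_i^{\mathsf T}u|^\nu$ satisfies
$$\|X\|_{L^\lambda}\le2\sup\sum_i\mathbb E|z_i^{\mathsf T}u|^\nu+C_\nu\lambda^3M_{\nu\lambda}^\nu.$$

(b) Let $v=\sup\sum_i\mathbb E\|z_i\|^2|z_i^{\mathsf T}u|^{2q-2}$. The largest deviation of $\sum_i\phi(\prod_{t\le q}z_i^{\mathsf T}u_t)$ from its mean has $L^\lambda$ norm at most $C(\lambda^{3/2}\sqrt v+\lambda^3M_{2q\lambda}^q)$.

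*Proof.* For (a), apply F1 and then Lemma A.1, where $Q\le X\max_i\|z_i\|^\nu$. By Cauchy–Schwarz,
$$\|X\|_{L^\lambda}\le\sup\sum_i\mathbb E|z_i^{\mathsf T}u|^\nu+C_\nu\lambda^{3/2}M_{\nu\lambda}^{\nu/2}\|X\|_{L^\lambda}^{1/2}.$$
Solving this inequality gives (a).

For (b), the same two steps give the bound $C\lambda^{3/2}\|Q\|_{L^\lambda}^{1/2}$. Here $Q=\sup\sum_i\|z_i\|^2|z_i^{\mathsf T}u|^{2q-2}$ by Hölder's inequality. Now apply (a) with $\nu=2q-2$ to the vectors $\|z_i\|^{2/\nu}z_i$. ∎

## Appendix B. Proof of Theorem 4.1

We assume only the last two conditions in (2), and bound the error on $\mathcal K=\{u\in\mathbb B:\|Au\|_q\le1\}$. For admissible $A$, this set is $\mathbb B$.

Write $x_{ik}=(mp_{J_{ik}})^{-1/q}a_{J_{ik}}$ and $y_i=\sum_k\omega_{ik}x_{ik}$, so that $\widehat T=d^{-1}\operatorname{Re}\sum_iy_i^{\otimes q}$. Set
$$R=\Big(\frac{s}{\beta m}\Big)^{1/q},\qquad\sigma=m^{1/2-1/q},\qquad G=s^{1/q}\sigma.$$
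Fix $i$ and $u\in\mathcal K$, and let $\alpha_k=\|x_{ik}\|^2$ and $\gamma_k=(x_{ik}^{\mathsf T}u)^2$. Then $\gamma_k\le\alpha_k\le R^2$. The assumptions and Jensen's inequality give
$$\sum_k\mathbb E\gamma_k^{q/2}\le1,\quad\sum_k\mathbb E\alpha_k^{q/2}\le s,\quad\sum_k\mathbb E\gamma_k\le\sigma^2,\quad\sum_k\mathbb E\alpha_k\le G^2.\tag{5}$$

Condition on the samples and apply F2. Since $\gamma_k^{q-1}\le R^{q-2}\gamma_k^{q/2}$,
$$\mathbb E|y_i^{\mathsf T}u|^{2q-2}\le C\,\mathbb E\Big(\sum_k\gamma_k\Big)^{q-1}\le C(R^{q-2}+\sigma^{2q-2}).\tag{6}$$
Next, conditional Cauchy–Schwarz, F2 and independence of the samples give
$$\begin{aligned}\mathbb E\|y_i\|^2|y_i^{\mathsf T}u|^{2q-2}&\le C\,\mathbb E\Big(\sum_k\alpha_k\Big)\Big(\sum_k\gamma_k\Big)^{q-1}\\&\le C\sum_k\Big[\mathbb E\alpha_k\gamma_k^{q-1}+\mathbb E\alpha_k\cdot\mathbb E\Big(\sum_{k'\ne k}\gamma_{k'}\Big)^{q-1}\Big]\\&\le C\big(R^q+G^2R^{q-2}+G^2\sigma^{2q-2}\big).\end{aligned}\tag{7}$$
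Finally, F2 and $d^{1/\lambda}\le e$ give
$$\big\|\max_i\|y_i\|\big\|_{L^{2q\lambda}}\le C\sqrt{\lambda(G^2+\lambda R^2)}\le C\lambda(G+R).\tag{8}$$

By Lemma A.2(b), the error is whp at most
$$C\lambda^{3/2}\sqrt{\frac{R^q+G^2R^{q-2}+G^2\sigma^{2q-2}}d}+C\lambda^{q+3}\frac{G^q+R^q}{d}.$$
This is at most $\varepsilon$ under (3), because
$$R^q=\frac s{\beta m},\quad G^2R^{q-2}=\varepsilon^2D,\quad G^2\sigma^{2q-2}=s^{2/q}m^{q-2},\quad G^q=sm^{q/2-1}.$$

For the last claim, let
$$m_*=\beta^{-2/q}/\kappa=\min\big\{\beta^{-2/q},\,(s^{1-2/q}/\beta)^{1/(q-1)}\big\}\ge1.$$
Both $s^{2/q}m_*^{q-2}$ and $sm_*^{q/2-1}$ are at most $s/(\beta m_*)=\varepsilon^2\kappa D$. So $m=\lfloor m_*\rfloor$ satisfies (3) once $d\ge2\Lambda\kappa D$. ∎

## Appendix C. Proof of Theorem 4.2

Keep the notation of Appendix B, with $\mathcal K=\mathbb B$. Put $W=dR^{q-2}$ and $\vartheta=R/G=m^{-1/2}\beta^{-1/q}$. The choice of $m$ gives $\frac12\lambda^{-4q-2}\le\vartheta\le\lambda^{-4q-2}$. The hypotheses, including $d\ge D$, therefore imply
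$$\begin{gathered}\frac{s}{(\vartheta R)^q}=\beta^{1-2/q}\vartheta^{-q-2}\le1,\qquad\frac{\sigma^{2q-2}}{R^{q-2}}=(s\beta)^{2/q-1}\vartheta^{4-2q}\le\vartheta,\\ \frac{\lambda^{2q+1}G^{2q-2}}W\le\lambda^{2q+1}\varepsilon^2\vartheta^{4-2q}\le\vartheta.\end{gathered}\tag{9}$$

By (7), each value of $d\widehat T$ on $\mathbb B^q$ has variance at most $CG^2W$. Also $G\sqrt W/d=\varepsilon\sqrt{D/d}$. By F1, it suffices to prove that whp
$$\Big\|\operatorname{Re}\sum_i\zeta_iy_i^{\otimes q}\Big\|\le CG\sqrt W.\tag{10}$$

**Step 1: Heavy and light samples.** We split the samples by size, in the spirit of Clarkson and Woodruff (2013). Write $y_i=h_i+\ell_i$, where $h_i$ collects the terms with $\|x_{ik}\|>\vartheta R$.

By (5) and (9), a row has at most one heavy term in expectation. So whp every row has at most $C\lambda$ of them. By F3, whp every $\|\ell_i\|$ is at most $C(G+\sigma\sqrt\lambda+R\lambda)$. Since $s\ge\lambda^C$, we obtain
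$$\max_i\|h_i\|\le C\lambda R,\qquad\max_i\|\ell_i\|\le CG.\tag{11}$$

Estimates (6) and (8) also hold for $h_i$. They hold for $\ell_i$ with $\vartheta R$ in place of $R$. Thus Lemma A.2(a) and (9) give whp
$$\sup_u\sum_i|h_i^{\mathsf T}u|^{2q-2}\le CW,\qquad\sup_u\sum_i|\ell_i^{\mathsf T}u|^{2q-2}\le C\vartheta W.\tag{12}$$

We also apply that lemma to the $md$ individual samples. This is legitimate after multiplying $\lambda$ by a constant, since $1/\beta\le s\le d$ implies $\log(md)\le C\lambda$. Using $\lambda^3R^q\le d$, we get whp
$$\sup_u\sum_i|h_i^{\mathsf T}u|^q\le C\lambda^{q-1}\sup_u\sum_{i,k}|x_{ik}^{\mathsf T}u|^q\le C\lambda^{q-1}d.\tag{13}$$
From now on, condition on (11)–(13).

**Step 2: The noncritical terms.** Expand $(h_i+\ell_i)^{\otimes q}$ into $2^q$ terms, and bound $Q$ in Lemma A.1 by Hölder's inequality. A position $t$ holding $h_i$ contributes at most $C\lambda^2R^2W$. A position holding $\ell_i$ contributes at most $CG^2\vartheta^{1/(q-1)}W$, provided that another position also holds $\ell_i$.

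Both bounds are at most $C\lambda^{-3}G^2W$. So every term satisfies the bound in (10), except possibly those with exactly one light factor.

**Step 3: One light factor.** For $\mathbf u=(u_2,\dots,u_q)$, put $f_i(\mathbf u)=\prod_{t\ge2}h_i^{\mathsf T}u_t$. We must bound $\sup_{\mathbf u}\|\operatorname{Re}\sum_i\zeta_if_i(\mathbf u)\ell_i\|$.

For $g\in\mathbb C^d$, define $[g]=\sup_{v\in\mathbb B}(\sum_i|g_i|^2|\ell_i^{\mathsf T}v|^2)^{1/2}$. By F3 and (11), with probability at least $1-e^{-x}$,
$$\Big\|\operatorname{Re}\sum_i\zeta_ig_i\ell_i\Big\|\le CG\|g\|+C\sqrt x\,[g].\tag{14}$$

Form $|\cdot|_*$ from the vectors $h_i$ as in Lemma A.1. Suppose $\max_t|u_t-u_t'|_*\le\eta\le1$, and let $g=f(\mathbf u)-f(\mathbf u')$. Telescoping and Hölder's inequality give
$$[g]\le C\eta\lambda R\sqrt W,\qquad\|g\|_\infty\le C\eta(\lambda R)^{q-1}.$$
By (13), $\sum_i|g_i|^{q/(q-1)}\le C\lambda^{q-1}d$. Since $(q-2)/(q-1)\ge1/2$,
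$$\|g\|^2\le\|g\|_\infty^{\frac{q-2}{q-1}}\sum_i|g_i|^{\frac q{q-1}}\le C\eta^{1/2}\lambda^{2q}W.$$
For a single point, (12) gives $\|f(\mathbf u)\|\le C\sqrt W$, and taking $\mathbf u'=0$ gives $[f(\mathbf u)]\le C\lambda R\sqrt W$.

Now chain along nets of radii $\eta_k=2^{-k}\lambda^{-4q}$, $k\ge0$. Apply (14) to the points of net $0$ and to the links ending in net $k$, with $x=C(\lambda+k+\log\mathcal N(\eta_k))$. All these bounds hold together whp.

Along any chain, the first terms of (14) sum to at most $CG\sqrt W\sum_k2^{-k/4}$. By (4), the second terms sum to at most
$$C(\lambda^{4q+1/2}+\lambda^{3/2})\,\lambda R\sqrt W\le CG\sqrt W.$$
This proves (10). ∎

## Appendix D. Proof of Theorem 4.3

### D.1 Arbitrary decoders

Let $c_1$ be a small constant, and put $\delta=2\varepsilon/c_1^q\le1$. Define
$$B=\lceil100s/\beta\rceil,\quad b=(s/B)^{1/q},\quad K=\lceil b^2/\delta^2\rceil,\quad n=KB,\quad1+\tau=K\delta^2/b^2.$$
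Then $\tau\ge0$. If $K\ge2$, then also $1+\tau\le2$.

**The input.** Draw a uniform $K$-subset $J\subseteq[n]$ and let $\chi=K^{-1/2}\mathbf 1_J$. With $Z$ a standard Gaussian $n\times r$ matrix, set
$$X=bK^{-1/q}r^{-1/2}(I+\tau\chi\chi^{\mathsf T})^{1/2}Z,\qquad A=c_1\big[K^{-1/q}\mathbf 1_J,\ X\big].$$
As $r\to\infty$, we have $XX^{\mathsf T}\to b^2K^{-2/q}(I+\tau\chi\chi^{\mathsf T})$. In this limit:

- $\|X\|_{2\to q}^2\le\|X\|_{2\to2}^2\le b^2(1+\tau)\le2$;
- every row of $X$ has squared norm at most $(b^2+\delta^2)K^{-2/q}\le2K^{-2/q}$;
- the $q$-th powers of the row norms outside $J$ sum to at most $Bb^q\le s$.

Also $s/(\beta n)\ge1/(101K)$. So for small $c_1$, the matrix $A$ is admissible with probability tending to one.

**What the sketch sees.** Let $P$ be the orthogonal projection onto the row space of $\Pi$, and put $\pi=\|P\chi\|^2$. The matrix $\mathbb E\chi\chi^{\mathsf T}$ has diagonal entries $1/n$ and off-diagonal entries $(K-1)/(n(n-1))$. Therefore
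$$\mathbb E(1+\tau)\pi\le(1+\tau)\Big(\frac dn+\frac{K-1}{n-1}\Big)\le\frac{d\delta^2}{Bb^2}+\frac1{50}.$$
Suppose $d\le Bb^2/(50\delta^2)$. Then $(1+\tau)\pi\le1/2$ with probability at least $0.92$. On this event, a vector $g\sim N(0,I+\tau\chi\chi^{\mathsf T})$ satisfies
$$\operatorname{Var}(\chi^{\mathsf T}g\mid Pg)=1+\tau-\frac{(1+\tau)^2\pi}{1+\tau\pi}\ge\frac{1+\tau}2.$$

**The error.** The last $r$ coordinates of $T(e_1,\dots,e_1,\cdot)$ form the vector $c_1^qK^{1/q-1/2}X^{\mathsf T}\chi$. Condition on $J$, on $PX$ and on the randomness of the scheme, which together determine $\widehat T$. This vector is then a spherical Gaussian with total variance at least
$$\frac{c_1^{2q}b^2(1+\tau)}{2K}=2\varepsilon^2.$$
As $r\to\infty$, the probability that it lies within $\varepsilon$ of a given point tends to zero, uniformly in the point. Averaging over $A$, some admissible input has failure probability above $0.9$. Hence $d>Bb^2/(50\delta^2)\ge cD$. ∎

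For Corollary 5.1, repeat the argument with $B=n$ and $b=\min\{(s/n)^{1/q},\delta\}$. Then $K=1$, and we obtain $d>nb^2/(50\delta^2)$, as required.

### D.2 Multilinear decoders

Let $K=\lfloor c_2/\varepsilon^2\rfloor$ for a small constant $c_2$, and let $n=\lceil Ks/\beta\rceil$. For small $\varepsilon$ we have $K\ge400$. Define
$$\mathcal S(z_1,\dots,z_q)=\mathcal C(\Pi z_1,\dots,\Pi z_q),\qquad\Delta=\mathcal S-\sum_je_j^{\otimes q}.$$
Then $(\widehat T-T)(u_1,\dots,u_q)=\Delta(Au_1,\dots,Au_q)$. Let $\xi_1,\dots,\xi_q$ be independent and uniform on $[-1,1]^n$, and put $c_3=1/(2\sqrt q)$.

**Sparse inputs.** Take $A=c_3K^{-1/q}[\xi_1,\dots,\xi_q]$, with the rows outside a uniform $K$-subset $J$ set to zero. Every nonzero row has $\|a_j\|^q\le2^{-q}/K$, so $A$ is admissible.

Given $\mathcal S$ and $J$, the mean squared error at $(e_1,\dots,e_q)$ is a constant times $K^{-2}\|\Delta|_{J^q}\|_F^2$. By F5, the error is at least $c\|\Delta|_{J^q}\|_F/K$ with probability $0.99$.

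Suppose that at least $n/2$ diagonal entries of $\mathcal S$ are below $1/2$. By Chebyshev's inequality, $J$ contains at least $K/4$ of their indices with probability $0.99$. The error is then at least $c/(4\sqrt K)$, which exceeds $\varepsilon$ for small $c_2$. So the supposition has probability at most $(1/3)/0.98<0.35$.

A nonzero diagonal entry of $\mathcal S$ requires a nonzero column of $\Pi$. This proves the claim about columns.

**Diffuse inputs.** Take $A=c_3n^{-1/q}[\xi_1,\dots,\xi_{q-1},s^{1/q}I_n]$. It is admissible, since $\|a_j\|^q\le s/n$ and $\|A\|_{2\to q}\le c_3(\sqrt q+1)\le1$. Its error is at least
$$c_3^qs^{1/q}n^{-1}\|\Delta(\xi_1,\dots,\xi_{q-1},\cdot)\|.$$
By F5 applied to the squared norm, this is at least $cs^{1/q}\|\Delta\|_F/n$ with probability $0.99$. Hence $\|\Delta\|_F>C\varepsilon ns^{-1/q}$ has probability below $0.35$.

**Combining the two inputs.** Some realization of $\mathcal S$ therefore has at least $n/2$ diagonal entries of size at least $1/2$, and also satisfies
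$$\|\mathcal S\|_F\le\sqrt n+C\varepsilon ns^{-1/q}\le C'\varepsilon ns^{-1/q}.$$
The last step uses $n\ge cs/\varepsilon^2$.

Let $P$ project onto the row space of $\Pi$. Since $\operatorname{tr}P\le d$, at most $n/4$ indices have $P_{jj}>4d/n$. So there is a set $E$ of at least $n/4$ indices with $\mathcal S_{j\cdots j}\ge1/2$ and $P_{jj}\le4d/n$.

We have $\mathcal S=P^{\otimes q}\mathcal S$, $|P_{jk}|\le4d/n$ for $j,k\in E$, and $\sum_{j,k}P_{jk}^2\le d$. Thus
$$\frac n8\le\Big\langle\mathcal S,\sum_{j\in E}(Pe_j)^{\otimes q}\Big\rangle\le\|\mathcal S\|_F\Big(\sum_{j,k\in E}P_{jk}^q\Big)^{1/2}\le\|\mathcal S\|_F\sqrt{(4d/n)^{q-2}d}.$$
It follows that $d^{q-1}\ge cs^{2/q}n^{q-2}/\varepsilon^2$. Substituting $n\ge cs/(\beta\varepsilon^2)$ gives (b). ∎

## Appendix E. Proof of Theorem 4.4

In this appendix, $\lambda=C_2\log(es/(\beta\varepsilon\rho))$. Set
$$K=\lceil C_1\lambda^5s/\varepsilon^2\rceil,\quad N=\lceil K/\beta\rceil,\quad L=\lceil\log_2(2N/\rho)\rceil,\quad w=\lceil\lambda N^{1-2/q}K^{2/q}\rceil.$$
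Choose $C_1$ large, and then $C_2$ so that $\lambda\ge\max\{16,L\}$. The constants in the error estimates below do not depend on $C_1$ or $C_2$. Put $\theta=(s/K)^{1/q}$ and $\eta=\lambda^{3/2}\theta^{q/2}$, so that $L\eta\le\varepsilon/\sqrt{C_1}$.

**The sketch.** Draw $N$ independent samples $x_k=p_{J_k}^{-1/q}a_{J_k}$. Let $S_0=[N]$ and $S_{l+1}=\{k\in S_l:\zeta_{lk}=1\}$. With probability at least $1-\rho/2$, the set $S_L$ is empty.

Write $v_{lk}=(2^l/N)^{1/q}x_k$. For $0\le l<L$ and $0\le t\le q$, store
$$\sum_{k\in S_l}g_{ltk}v_{lk}^{\mathsf T},$$
where the $g_{ltk}$ are independent standard Gaussian vectors in $\mathbb R^{w+LK}$. This is a linear sketch with $(q+1)L(w+LK)=O(\lambda^7D)$ rows.

**The decoder.** Start with the active set $I_0=[N]$. At level $l$, let $V$ have rows $v_{lk}$ for $k\in I_l$, and perform the following steps.

1. Project the $t$-th stored matrix onto $w$ orthonormal directions that are orthogonal to the vectors $g_{ltk}$, $k\in S_l\setminus I_l$, and depend only on them. There are at most $LK$ such vectors. The results are $\Gamma_0V,\dots,\Gamma_qV$, where the $\Gamma_t$ are known, and are independent standard Gaussian matrices given the past.
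2. For each column $\gamma_k$ of $\Gamma_0$, compute $\hat v_k=(\Gamma_0V)^{\mathsf T}\gamma_k/\|\gamma_k\|^2$. Let $E_l$ contain the $K$ indices with the largest $\|\hat v_k\|$, or all of $I_l$ if it is smaller.
3. For $t\in[q]$, let $\tilde v_{kt}$, $k\in E_l$, be the rows of $\Gamma_{t,E_l}^\dagger\Gamma_tV$. Here $\Gamma_{t,E_l}$ keeps the columns in $E_l$. Add $\sum_{k\in E_l}\tilde v_{k1}\otimes\cdots\otimes\tilde v_{kq}$ to $\widehat T$.
4. Set $I_{l+1}=(I_l\setminus E_l)\cap S_{l+1}$.

The output has at most $LK$ rank-one terms. If $S_L$ is empty, telescoping gives
$$\widehat T-\sum_{k\le N}v_{0k}^{\otimes q}=\sum_{l<L}\Big[\sum_{k\in E_l}\Big(\bigotimes_t\tilde v_{kt}-v_{lk}^{\otimes q}\Big)+\sum_{k\in I_l\setminus E_l}\zeta_{lk}v_{lk}^{\otimes q}\Big].\tag{15}$$

**The invariant.** We show by induction that, whp at level $l$,
$$\|V\|_{2\to q}^q\le2+l/L,\qquad\sum_{k\in I_l}\|v_{lk}\|^q\le(2+l/L)s,\qquad\max_{k\in I_l}\|v_{lk}\|\le C\theta.\tag{16}$$
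At level $0$, every row has norm at most $\theta$. Lemma A.2(b), with $v\le\theta^q$, and Bernstein's inequality give (16). The lemma also gives $\|\sum_kv_{0k}^{\otimes q}-T\|\le C\eta$.

Assume (16) at level $l$. Its first two bounds and Hölder's inequality give
$$\|V\|_F\le C\theta\sqrt{w/\lambda},\qquad K^{1/q}\|V\|_{2\to2}\le C\sqrt{w/\lambda}.\tag{17}$$

**Selection.** Given $\gamma_k$, the error $\hat v_k-v_{lk}$ is a centered Gaussian with mean square at most $\|V\|_F^2/\|\gamma_k\|^2$. By F4 and (17), whp all these errors are at most $C\theta$.

If $k\in I_l\setminus E_l$, then $K$ rows have norm at least $\|v_{lk}\|-2C\theta$. Hence $\|v_{lk}\|\le(3s/K)^{1/q}+2C\theta$. This gives the third bound in (16) at level $l+1$. Its constant does not grow with $l$, because we used only the first two bounds.

**Halving.** The signs $\zeta_{lk}$ are independent of $V$ and $E_l$. Apply Lemma A.1 to the rows in $I_l\setminus E_l$, for which $Q\le C\theta^q$.

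With $\phi$ the real part, the second inner sum in (15) has norm at most $C\eta$ whp. With $\phi$ the modulus, $\|V\|_{2\to q}^q$ grows by at most $C\eta$. By Hoeffding's inequality, the sum of the $q$-th powers of the row norms grows by at most $C\sqrt{\lambda\theta^qs}\le C\eta s$. Since $C\eta\le1/L$, the induction is complete.

**Estimation.** The estimates in step 3 have error matrices
$$\Xi_t=\Gamma_{t,E_l}^\dagger\,\Gamma_{t,I_l\setminus E_l}\,V_{I_l\setminus E_l}.$$
Whp $\|\Gamma_{t,E_l}^\dagger\|_{2\to2}\le2/\sqrt w$. By F4 and (17), whp every row of $\Xi_t$ then has norm at most $C\theta$, and $\|\Xi_t\|_{2\to q}\le C$.

Given $V$ and $E_l$, the matrices $\Xi_t$ are independent. The law of each is unchanged by flipping the signs of its rows, as one sees by flipping columns of $\Gamma_{t,E_l}$.

Expand the first inner sum in (15) into $2^q-1$ terms. Each contains a factor from some $\Xi_t$, so inserting Rademacher signs leaves its law unchanged. Lemma A.1, with $Q\le C\theta^q$, bounds each term by $C\eta$ whp.

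A union bound over these $O(NL)$ events costs at most $\rho/2$. With probability at least $1-\rho$, we conclude that $\|\widehat T-T\|\le CL\eta\le\varepsilon$. ∎
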